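# A Short Proof of Linear Convergence for Block-diagonal Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Chang proved that their distributed method for dual empirical risk minimization converges linearly without strong convexity, even when its sub-problems are solved only approximately. Their proof imports a descent inequality, a uniform step size bound, and a convergence theorem from the literature on inexact variable metric methods. We give a self-contained proof in a few lines. The line search gains an amount governed by the square of the predicted decrease, and expanding that square produces the rate. The hypotheses are unchanged and the constant is slightly better. The same argument sharpens their preconditioned rate. Short proofs of their results for exact sub-problems and for the primal objective are also included.

## 1 Introduction

When training data are spread over many machines, every iteration of a solver costs a round of communication. A linear convergence rate means that $O(\log(1/\epsilon))$ rounds suffice for accuracy $\epsilon$. Such a rate is harder to establish when the objective is not strongly convex and the machines solve their local problems only roughly, as happens in training support vector machines (SVMs).

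We consider regularized empirical risk minimization (ERM). For data $X=[X_1,\dots,X_l]\neq 0$ with $X_i\in\mathbb R^{n\times c_i}$, the primal problem is

$$\min_{w}\ f^P(w):=g(w)+\xi(X^Tw),\qquad \xi(z):=\sum_{i=1}^l\xi_i(z_i).\tag{1}$$

Writing $g^*$ and $\xi^*$ for the convex conjugates, its dual is

$$\min_\alpha\ f(\alpha):=G(\alpha)+h(\alpha),\qquad G(\alpha):=g^*(X\alpha),\quad h(\alpha):=\xi^*(-\alpha).\tag{2}$$

Lee and Chang [6] solve (2) by approximately minimizing a model in which $G$ is replaced by a quadratic, and then searching along the resulting direction. Their main result [6, Theorem 2] is an explicit global Q-linear rate under quadratic growth. Its proof rests on a lemma of Lee and Wright [7], which shows that every approximate solution admits a step size bounded away from zero, and on a theorem of Peng et al. [10].

In this paper, we bypass the step size bound. Let $d$ be the direction, $B$ the matrix of the model, and $p$ the model decrease at $d$. The Armijo rule measures progress against $D=p+\frac12d^TBd$, and it always gains a constant multiple of $\min\{D,\,D^2/\|d\|^2\}$. The second quantity is controlled by

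$$D^2\ \ge\ p\,d^TBd+p^2 .$$

The two terms on the right give the two terms of the rate. For nonsmooth losses such as that of the SVM, the first term alone already yields the rate in [6].

**Contributions.**

1. We prove the main theorem of [6] under its original hypotheses, with an improved constant (Theorem 2). The entire proof is in Appendices A.1 and A.3, and uses only elementary facts about convex functions.
2. The same argument gives the preconditioned rate of [6], with inexactness costing only a factor $1-\gamma$ (Theorem 4).
3. For completeness, we prove the other two theorems of [6] by shortened forms of known arguments (Theorems 1 and 3).

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|u\|_B^2:=u^TBu$ for $B\succeq0$. We write $\Omega$ for the domain of $h$, $f^*$ for the optimal value of (2), and $A$ for its solution set. Our $G$, $d$, and $D$ are called $G^*$, $\Delta\alpha^t$, and $-\Delta_t$ in [6].

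**Assumptions.** The setting is that of [6].

**Assumption 1.** *Each $\xi_i$ is convex, $g$ is $\sigma$-strongly convex with $\sigma>0$, $f^P$ is proper and closed, and (1) and (2) have solutions.*

It follows that $h$ is proper, closed, and convex, and that $G$ is convex with an $L$-Lipschitz gradient [4, Part E, Section 4.2], where

$$L:=\|X^TX\|/\sigma .$$

The results on the dual objective use no further structure of $G$ and $h$.

**Organization.** Section 2 recalls the method and Section 3 states the results. Section 4 compares our argument with earlier ones, Section 5 records two by-products, and Section 6 concludes. The proofs are in Appendix A.

## 2 The Block-diagonal Approximation Framework

Let $\alpha=\alpha^t\in\Omega$ be the current iterate. We assume that it is not optimal, so that $\delta:=f(\alpha)-f^*>0$. The method chooses a symmetric matrix $B=B_t$ and forms

$$\ell(u):=\nabla G(\alpha)^Tu+h(\alpha+u)-h(\alpha),\qquad Q(u):=\ell(u)+\tfrac12u^TBu .$$

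This $Q$ is the sub-problem objective of [6], shifted so that $Q(0)=0$. A block-diagonal $B$ lets the machines minimize $Q$ independently, but the analysis does not need that structure. Convexity of $h$ and of $G$ gives, respectively,

$$\ell(su)\le s\,\ell(u)\quad(0<s\le1),\qquad\qquad \ell(u)\le f(\alpha+u)-f(\alpha).\tag{3}$$

The sub-problem solver returns a direction $d$. Put

$$p:=-Q(d),\qquad q:=-\inf Q,\qquad b:=d^TBd,\qquad D:=-\ell(d)=p+\tfrac b2 .$$

For fixed $\beta,\tau\in(0,1)$, backtracking selects the largest $s\in\{1,\beta,\beta^2,\dots\}$ satisfying the Armijo condition of Tseng and Yun [13],

$$f(\alpha+sd)\le f(\alpha)-\tau sD.\tag{4}$$

We call this step size $\eta$, and we denote the resulting decrease by

$$r:=f(\alpha)-f(\alpha+\eta d)\ \ge\ \tau\eta D.\tag{5}$$

The next iterate is $\alpha^{t+1}=\alpha+\eta d$. A second variant minimizes $f$ exactly along $d$. It decreases $f$ by at least $r$, so every rate below holds for both variants.

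## 3 Analysis

Theorems 1–4 are numbered as their counterparts in [6], and Theorem 2 is the main one. We need a single lemma, which is the standard estimate for backtracking along an arbitrary direction.

**Lemma 1.** *Suppose that $D>0$ and that $M\ge0$ satisfies*

$$G(\alpha+sd)\le G(\alpha)+s\nabla G(\alpha)^Td+\tfrac M2s^2\qquad\text{for all }s\in[0,1].\tag{6}$$

*Then backtracking terminates and, with the convention $1/0=\infty$,*

$$\eta\ge\min\Big\{1,\frac{2\beta(1-\tau)D}{M}\Big\},\qquad r\ge\tau\min\Big\{D,\frac{2\beta(1-\tau)D^2}{M}\Big\}.$$

Since $\nabla G$ is $L$-Lipschitz, (6) always holds with $M=L\|d\|^2$.

### 3.1 Convergence with Exact Sub-Problem Solutions

Here $B_t$ may be indefinite, and we assume the Kurdyka–Łojasiewicz inequality with exponent $1/2$.

**Assumption 2.** *There is $\mu>0$ such that $f(\alpha')-f^*\le\|v\|^2/(2\mu)$ for all $\alpha'\in\Omega$ and $v\in\partial f(\alpha')$.*

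**Theorem 1.** *Let Assumption 2 hold, and let $C_2,C_3>0$ and $c:=C_1+C_2>0$. Suppose that at every iteration $B_t\succeq C_1I$, $\|B_t\|\le C_3$, $Q$ is $C_2$-strongly convex, and $d$ minimizes $Q$. Then*

$$\frac{f(\alpha^{t+1})-f^*}{f(\alpha^t)-f^*}\le1-\frac{\mu c\tau}{\mu c\tau+(L+C_3)^2}\,\min\Big\{1,\frac{\beta(1-\tau)c}{L}\Big\}.$$

The bound in [6] has the larger quantity $2(L^2+C_3^2)$ in place of $(L+C_3)^2$.

### 3.2 Convergence with Approximate Sub-Problem Solutions

**Definition 1.** For $\gamma\in[0,1)$, the direction $d$ is *$\gamma$-approximate* if $Q(d)-\inf Q\le\gamma\,(Q(0)-\inf Q)$, that is, if $p\ge(1-\gamma)q$.

**Assumption 3** (quadratic growth). *There is $\mu>0$ such that $f(\alpha')-f^*\ge\frac\mu2\operatorname{dist}(\alpha',A)^2$ for all $\alpha'\in\Omega$.*

To state the two regimes of the rate together, define for $x>0$

$$\varphi(x):=\max_{0<\lambda\le1}\Big(\lambda-\frac{\lambda^2}{x}\Big)=\begin{cases}x/4,&x\le2,\\ 1-1/x,&x>2.\end{cases}$$

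**Theorem 2.** *Let Assumption 3 hold, and let $C_1\ge0$ and $C_2,C_3>0$. Suppose that at every iteration $C_1I\preceq B_t\preceq C_3I$, $Q$ is $C_2$-strongly convex, and $d$ is $\gamma$-approximate. Then*

$$\frac{f(\alpha^{t+1})-f^*}{f(\alpha^t)-f^*}\le1-\tau\,\varphi\Big(\frac{\mu}{C_3}\Big)\min\Big\{1-\gamma,\ \frac{\beta(1-\tau)\big(2(1-\gamma)C_1+(1-\sqrt\gamma)^2C_2\big)}{L}\Big\}.$$

Replacing $2(1-\gamma)C_1$ by $(1-\gamma)C_1$ gives exactly [6, Theorem 2], including the singular case $C_1=0$.

For nonsmooth losses, [6] takes $C_2=C_1$. The constant $(1-\gamma)C_1+(1-\sqrt\gamma)^2C_2$ obtained there is then $2(1-\sqrt\gamma)C_1$, which is at most our first term. In this case one may delete from the proof every reference to the strong convexity of $Q$ and to its minimizer.

### 3.3 Convergence of the Primal Objective

Each dual point $\alpha$ determines the primal point $w(\alpha):=\nabla g^*(X\alpha)$.

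**Theorem 3.** *Let $\epsilon>0$ and $f(\alpha)-f^*\le\epsilon$. Then $f^P(w(\alpha))-\min f^P$ is at most*

1. *$(1+\rho L)\epsilon$, if $\xi$ has a $\rho$-Lipschitz gradient;*
2. *$\max\{2\epsilon,\sqrt{8\epsilon LR^2}\}$, if $\xi$ is $R$-Lipschitz.*

For either kind of loss, Q-linear convergence of the dual objective therefore implies R-linear convergence of the primal objective.

### 3.4 Improved Convergence in the Seminorm of $B_t$

A matrix that captures the curvature of $G$ acts as a preconditioner. To see this in the rate, we measure smoothness and growth in its seminorm.

**Assumption 4.** *There are $L_B,\mu_B>0$ such that at every iteration $B\succeq0$, inequality (6) holds with $M=L_B\|d\|_B^2$, and $\delta\ge\frac{\mu_B}2\|\alpha^*-\alpha\|_B^2$ for some $\alpha^*\in A$.*

In [6], the smoothness condition is stated for points near $\alpha^t$ and is applied on the segment from $\alpha^t$ to $\alpha^t+d$. We have stated it on that segment.

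**Theorem 4.** *If Assumption 4 holds and every direction is $\gamma$-approximate, then $r\ge\tau\eta(1-\gamma)\varphi(\mu_B)\delta$, and*

$$\frac{f(\alpha^{t+1})-f^*}{f(\alpha^t)-f^*}\le1-\tau(1-\gamma)\,\varphi(\mu_B)\min\Big\{1,\frac{4\beta(1-\tau)}{L_B}\Big\}.$$

Theorem 4 of [6] is the case $\mu_B\le2$, with $2/(1+\sqrt\gamma)$ in place of the constant $4$.

## 4 Related Works

The closest earlier proof is the one assembled in [6] from [7] and [10], using an inexactness criterion studied by Bonettini et al. [2]. Its technical core is the descent inequality of [7, Lemma 3],

$$D\ge\frac12\Big(C_1+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,C_2\Big)\|d\|^2.\tag{7}$$

This is proved by comparing $d$ with all its multiples $\lambda d$, rearranging the resulting family of inequalities, and tuning $\lambda$ to $\gamma$. It is then converted into a uniform step size bound, which is the hypothesis of the convergence theorem [10, Theorem 1]. The preconditioned rate needs a second computation of the same kind [7, Corollary 1]. Lee and Wright give a compact derivation of the rate for positive definite matrices in [8, Theorem 2], but it too takes its step size bound from [7].

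Our proofs of Theorems 2 and 4 use neither descent inequality and no uniform step size bound. The earlier route bounds $\eta$ and $D$ separately, whereas only their product matters. That product involves $D^2$, and expanding the square replaces the tuning argument. We have not found this step in the works above, and it is also the source of the better constants.

The other ingredients are known. Measuring the gain of a line search by $D^2/\|d\|^2$ is classical for smooth problems and underlies Zoutendijk's theorem [9, Section 3.2]. Testing the model on the segment towards a solution, as in (9) below, is the device of [7, Lemma 5] and [8, 10]. The triangle inequality (10) was used by Lee [5, Eq. (28)] in a study of manifold identification.

The proof of Theorem 1 keeps the subgradient estimate of [6]. It uses the rejection of the unit step where [6] interpolates function values. The proof of Theorem 3 is the duality gap argument of [1, 12], in the algorithm-independent form of Dünner et al. [3, Lemma 1].

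## 5 Discussion

A uniform step size bound is still useful for counting backtracking trials, and it is easily recovered. Inequality (10) and $p\ge(1-\gamma)q$ give $2p/\|d\|^2\ge C_2(1-\sqrt\gamma)/(1+\sqrt\gamma)$. Adding $b/\|d\|^2\ge C_1$ gives (7), and Lemma 1 then gives the bound of [6, Lemma 3].

The argument also allows an indefinite matrix together with an approximate solution, a combination for which [6] states no rate. Keep the hypotheses of Theorem 2, but let $C_1<0$ with $c_\gamma:=(1+\sqrt\gamma)C_1+(1-\sqrt\gamma)C_2>0$. Inequalities (9) and (10) do not depend on the sign of $C_1$. By (10),

$$D\ge(1-\gamma)q+\frac{C_1}2\|d\|^2\ge\frac{(1+\sqrt\gamma)c_\gamma}{C_2}\,q>0,\qquad\frac{2D^2}{\|d\|^2}\ge\frac{c_\gamma^2}{C_2}\,q .$$

Lemma 1 and (9) now give linear convergence:

$$r\ge\tau\,\varphi\Big(\frac\mu{C_3}\Big)\frac{c_\gamma}{C_2}\min\Big\{1+\sqrt\gamma,\ \frac{\beta(1-\tau)c_\gamma}{L}\Big\}\,\delta .$$

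## 6 Conclusions

The linear rate of the inexact block-diagonal approximation method follows from the standard backtracking estimate, one test point for the model, and the expansion of a square. One triangle inequality accounts for any additional strong convexity of the sub-problem. All four theorems of Lee and Chang are recovered with equal or better constants.

## A Proofs

### A.1 Proof of Lemma 1

By (6) and (3), for $0<s\le1$,

$$f(\alpha+sd)-f(\alpha)\le\ell(sd)+\tfrac M2s^2\le-sD+\tfrac M2s^2 .$$

Thus (4) holds whenever $sM\le2(1-\tau)D$, and the search terminates. If $\eta<1$, then $\eta/\beta$ was rejected, so $\eta M>2\beta(1-\tau)D$. The bound on $r$ follows from (5). ∎

### A.2 Proof of Theorem 1

Since $d$ minimizes $Q$, we have $-\nabla G(\alpha)-Bd\in\partial h(\alpha+d)$. Hence $\nabla G(\alpha+d)-\nabla G(\alpha)-Bd\in\partial f(\alpha+d)$, and this vector has norm at most $(L+C_3)\|d\|$. Strong convexity gives $p\ge\frac{C_2}2\|d\|^2$, so $D\ge\frac c2\|d\|^2$. By Assumption 2,

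$$f(\alpha+d)-f^*\le\frac{(L+C_3)^2}{2\mu}\|d\|^2\le\kappa D,\qquad\kappa:=\frac{(L+C_3)^2}{\mu c}.\tag{8}$$

As $\delta>0$, this rules out $d=0$. So $D>0$, and Lemma 1 with $M=L\|d\|^2$ gives $\eta\ge\min\{1,\beta(1-\tau)c/L\}$.

Next, $f(\alpha)-f(\alpha+d)\le r/\eta$. This is an equality if $\eta=1$. Otherwise the unit step was rejected, and the left side is less than $\tau D\le r/\eta$. Adding (8) and using (5), we get $\delta\le(1+\kappa/\tau)\,r/\eta$. Thus $r\ge\frac{\tau}{\tau+\kappa}\,\eta\delta$, which is the stated rate. ∎

### A.3 Proof of Theorem 2

Let $\alpha+u$ be the solution nearest to $\alpha$. Then $\ell(u)\le-\delta$ by (3), and $u^TBu\le2C_3\delta/\mu$ by Assumption 3. Evaluating $Q$ at $\lambda u$ and using (3) gives

$$q\ge\max_{0<\lambda\le1}\Big(\lambda\delta-\frac{\lambda^2}2u^TBu\Big)\ge\varphi\Big(\frac\mu{C_3}\Big)\,\delta>0.\tag{9}$$

Let $d^*$ minimize $Q$. By strong convexity, $\frac{C_2}2\|v-d^*\|^2\le Q(v)+q$ for all $v$. The right side equals $q$ at $v=0$ and is at most $\gamma q$ at $v=d$, so

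$$\|d\|\le\|d^*\|+\|d-d^*\|\le(1+\sqrt\gamma)\sqrt{2q/C_2}.\tag{10}$$

Since $b\ge C_1\|d\|^2\ge0$, we have $D\ge p\ge(1-\gamma)q>0$, and in particular $d\ne0$. Expanding $D^2=(p+b/2)^2\ge pb+p^2$ and applying (10) to the second term,

$$\frac{2D^2}{\|d\|^2}\ \ge\ 2pC_1+\frac{2p^2}{\|d\|^2}\ \ge\ \Big(2(1-\gamma)C_1+(1-\sqrt\gamma)^2C_2\Big)q .$$

Lemma 1 with $M=L\|d\|^2$ therefore gives

$$r\ge\tau q\,\min\Big\{1-\gamma,\ \frac{\beta(1-\tau)\big(2(1-\gamma)C_1+(1-\sqrt\gamma)^2C_2\big)}{L}\Big\},$$

and (9) completes the proof. ∎

### A.4 Proof of Theorem 3

In both cases $\xi$ is finite and continuous, so $\xi=\xi^{**}$ and $g$ is closed. For $w=w(\alpha)$ we have $X^Tw=\nabla G(\alpha)$, and conjugacy gives

$$g(w)+G(\alpha)=\nabla G(\alpha)^T\alpha,\qquad\xi(X^Tw)=\sup_u\big\{-\nabla G(\alpha)^T(\alpha+u)-h(\alpha+u)\big\}.$$

Adding these identities and using weak duality,

$$f^P(w)-\min f^P\le f^P(w)+f(\alpha)=\sup_u\,(-\ell(u)).$$

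Fix $u$ with $\alpha+u\in\Omega$. For $0<s\le1$, smoothness of $G$ gives

$$-\epsilon\le f(\alpha+su)-f(\alpha)\le\ell(su)+\tfrac L2s^2\|u\|^2.\tag{11}$$

If $\nabla\xi$ is $\rho$-Lipschitz, then $h$ is $(1/\rho)$-strongly convex [4, Part E, Section 4.2]. Hence $\ell(su)\le s\ell(u)-\frac{s(1-s)}{2\rho}\|u\|^2$. At $s=1/(1+\rho L)$ the quadratic terms in (11) cancel, leaving $-\ell(u)\le(1+\rho L)\epsilon$.

If $\xi$ is $R$-Lipschitz, then $\Omega$ lies in the ball of radius $R$ about the origin [11, Corollary 13.3.3]. Hence $\|u\|\le2R$, and (3) and (11) give $-\ell(u)\le\epsilon/s+2sLR^2$. The choice $s=\min\{1,\sqrt{\epsilon/(2LR^2)}\}$ gives the second bound. ∎

### A.5 Proof of Theorem 4

Take $u=\alpha^*-\alpha$ from Assumption 4. Then $\ell(u)\le-\delta$ and $u^TBu\le2\delta/\mu_B$, so $q\ge\varphi(\mu_B)\delta$ as in (9). Consequently

$$D\ge p\ge(1-\gamma)\varphi(\mu_B)\delta>0,$$

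and (5) gives the first claim. For the second, apply Lemma 1 with $M=L_Bb$ and use $D^2=(p+b/2)^2\ge2pb$ to obtain

$$r\ge\tau p\,\min\Big\{1,\frac{4\beta(1-\tau)}{L_B}\Big\}.$$

Substituting the lower bound on $p$ gives the stated rate. ∎
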